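# NONNEGATIVE MATRIX FACTORIZATION WHEN EVERY ENTRY IS AN OUTLIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust Nonnegative Matrix Factorization (NMF) of Zhao and Tan constrains outliers to be nonnegative, and was observed to tolerate an outlier density of 40%. We ask what it recovers at density 100%. Suppose that every entry of a rank-$K$ matrix with smaller dimension $n$ is raised by an outlier of scale $\sigma$, for example a uniform or exponential one. We show that, for a small regularization weight, the minimizer of their cost has mean absolute error $O(\sigma K/n)$. The usual rate is $\sigma\sqrt{K/n}$, and it cannot be improved when the same outliers have random signs. Our bound is minimax optimal, has no logarithmic factor, and needs no assumption on incoherence or singular values. For incoherent matrices a semidefinite program attains the optimal rate, even when most outliers are replaced by arbitrary nonnegative values. We also determine how small the weight must be, and show that the bias in a rank-one example is given by the constant $\pi^2/6$ of the random assignment problem.

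***Index Terms*—** Nonnegative Matrix Factorization, One-Sided Outliers, Minimax Rates, Robust PCA

## 1. INTRODUCTION

Robust NMF decomposes a data matrix into a nonnegative low-rank part and an outlier part. Zhao and Tan [1] gave batch and online algorithms for a version in which the outliers are themselves nonnegative. They explained its tolerance of dense outliers by analogy with robust PCA [2, 3], and noted that no principled choice of the regularization weight $\lambda$ was available. The analogy ignores the sign constraint and relies on some entries being clean. It is therefore natural to ask what the sign constraint is worth when no entry is clean.

Earlier results fall into three groups. First, exact recovery is possible under dense errors with random signs, provided that the remaining entries are exact [3, 4]. Second, when all entries carry noise of scale $\sigma$, the known error bounds for robust estimators are at best of order $\sigma\sqrt{K/n}$ per entry [5, 6]. Adapting to a noise law with finite Fisher information improves the constant [7, 8]. Third, a jump in the noise density is known to allow faster rates in linear regression [9, 10]. The $\rho$-estimators of [11] obtain such rates over general Vapnik–Chervonenkis classes, but they lose logarithmic factors, use a model for the noise law, and come with no efficient algorithm.

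In this paper we determine the optimal rate for low-rank matrices under nonnegative outliers whose density is positive at zero. We show that (i) the cost of [1] attains error $O(\sigma K/n)$ for every matrix of nonnegative rank $K$; (ii) for incoherent matrices, a convex program attains $O(\sigma K/(pn))$ when all but a random fraction $p$ of the outliers are arbitrarily large; (iii) both rates are optimal; and (iv) the weight should be at most of order $\sigma K^2/n^2$. To our knowledge, (ii) is the first polynomial-time guarantee with this rate.

## 2. PROBLEM FORMULATION

### 2.1. Notations

Matrices are $F\times N$ unless stated otherwise. We put $n=\min(F,N)$ and $d=F+N$, and assume $1\le K\le n$. Entries are indexed by $a=(i,j)$. Inequalities, addition of scalars, and the positive and negative parts $X_\pm$ are entrywise.

The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise, while $\|X\|_F$, $\|X\|_*$ and $\|X\|$ are the Frobenius, nuclear and spectral norms. We write $\Sigma(X)=\sum_aX_a$ and $\|X\|_\Omega=\sum_{a\in\Omega}|X_a|$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

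### 2.2. Outlier Model

We observe $V=L+R$, where $L$ is a fixed matrix of rank at most $K$. Let $E$ have i.i.d. exponential entries of mean one. Let $\Omega$, independent of $E$, contain each index independently with probability $p$. We assume only that, for some $\sigma>0$,

$$R\ge0,\qquad R_a\le\sigma E_a\quad\text{for all }a\in\Omega. \tag{1}$$

Subject to (1), an adversary who sees $L$, $E$ and $\Omega$ may choose $R$.

By quantile coupling, (1) covers independent nonnegative outliers whose densities are at least $p/\sigma$ on $[0,\sigma]$. Their laws may be unknown and may differ between entries. The case $p=1$ covers uniform and exponential outliers. Clipping at a maximum gray level, as in [1], preserves (1). We measure accuracy by

$$\operatorname{err}(X)=\|X-L\|_1/(FN).$$

### 2.3. Cost Functions

The problem studied in [1] is

$$\min_{W,H,R'\ge0}\ \tfrac12\|V-WH-R'\|_F^2+\lambda\|R'\|_1, \tag{2}$$

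where $W$ has $K$ columns. For real $u$,

$$\min_{r\ge0}\ \tfrac12(u-r)^2+\lambda r=\lambda u-\tfrac12\lambda^2+\tfrac12(\lambda-u)_+^2 .$$

Hence (2) amounts to minimizing, over products $X=WH$, the convex function

$$J_\lambda(X)=-\Sigma(X)+\frac1{2\lambda}\|(X-V+\lambda)_+\|_F^2. \tag{3}$$

For $\lambda=0$ we interpret (2) through the limit $J_0$, which equals $-\Sigma(X)$ if $X\le V$ and $+\infty$ otherwise. This is an $\ell_1$ form of the underapproximation problem of Gillis and Glineur [12].

We also study principal component pursuit [2] with the sign constraint added:

$$\min_X\ \gamma\|X\|_*+\|V-X\|_1\quad\text{subject to}\quad X\le V. \tag{4}$$

This is a semidefinite program. Let $U_1,U_2$ hold the left and right singular vectors of $L$ with nonzero singular values. In analyzing (4) we use the joint incoherence condition of [2], with $\mu\ge1$:

$$\|U_1U_2^\top\|_\infty\le\sqrt{\mu K/(FN)}. \tag{5}$$

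We put $\kappa=\mu K$ and $\gamma=\frac12\sqrt{FN/\kappa}$. This choice depends on neither $\sigma$ nor $p$.

## 3. ERROR ANALYSIS

We first show that a low-rank matrix with substantial positive mass must rise above $E$. We then deduce the error bounds for (2) and (4).

We use the Chernoff and Bernstein inequalities, symmetrization and contraction [16], the matrix Bernstein inequality [18], and the following four results.

**(T1)** [13] For $m\ge D$ real polynomials of degree at most 6 in $D$ variables, the vector recording which of them are positive takes at most $(24em/D)^D$ values. (Warren counts patterns without zeros. Subtracting a small constant from each polynomial gives this form.)

**(T2)** [14, Thm. 12.5] Suppose a class of events induces at most $\Pi$ patterns on any $m$ points. For $m$ i.i.d. samples, all empirical frequencies are within $\epsilon$ of their means, except with probability $8\Pi e^{-m\epsilon^2/32}$.

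**(T3)** [15, 16] Consider a family of sums $\sum_af_a(\zeta_a)$ with the $\zeta_a$ independent. Suppose the terms are centered and bounded by $v$, and every sum has variance at most $v$. Then the supremum $\Phi$ of their absolute values satisfies $\Phi\le2\mathbb E\Phi+C(\sqrt{vx}+vx)$ with probability at least $1-e^{-x}$. If instead the terms lie in $[0,1]$, the supremum $\Psi$ is self-bounding, so
$$\mathbb P(\Psi\ge\mathbb E\Psi+x)\le\exp\big(-x^2/(2\mathbb E\Psi+2x/3)\big).$$

**(T4)** [17, Thm. 2.1] Let $A$ be the adjacency matrix of a graph on $d$ vertices with independent edges and largest edge probability $\delta/d$. With probability at least $1-1/d$, the following holds. If $A'$ results from deleting the edges at any $10d/\delta$ or fewer vertices and has maximum degree $\delta'$, then $\|A'-\mathbb EA\|\le C(\sqrt\delta+\sqrt{\delta'})$.

### 3.1. Low-Rank Matrices Rise Above the Outliers

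The polynomial $u^3-u^2$ is positive only when $u>1$. We use it to detect a violated constraint through a single polynomial inequality.

**Lemma 1** *Let $x$ be a real vector with $y=\|x_+\|_1\ge250$ and $\|x_-\|_1\le5y$. Let $u_a=x_a/\omega_a$, where the $\omega_a$ are i.i.d. exponential of mean one. Then $\sum_a(u_a^3-u_a^2)>0$ with probability at least $1/100$.*

*Proof.* The density of $\omega_a$ is at most one. For $z>0$, Markov's inequality therefore gives

$$\mathbb P(\|u\|_2>z)\le\sum_a\mathbb E\min(1,u_a^2/z^2)\le2\|x\|_1/z.$$

The same bound holds for the negative parts. Thus $\|u_-\|_2\le20y$ with probability at least $1/2$. Independently, $\max_au_a>25y$ with probability $1-e^{-1/25}\ge1/26$. Also $\|u\|_2\le1300y$ except with probability $12/1300$.

All three events hold with probability at least $1/52-12/1300=1/100$. In that case

$$\sum_a(u_a^3-u_a^2)\ge(25^3-20^3)y^3-1300^2y^2>0.\qquad\square$$

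We measure how far a matrix $M$ rises above $E$ by

$$\nu(M)=\sum_{a\in\Omega}(1+M_a-E_a)\,\mathbf 1\{M_a>E_a\}.$$

**Lemma 2** *There are absolute constants $c_0,C_0>0$ with the following property. Let $r\ge1$ and $s\ge C_0rd$. With probability at least $1-Ce^{-cs}$, every $M$ such that*

$$\operatorname{rank}M\le r,\qquad\|M_+\|_\Omega\ge s/10,\qquad\|M_-\|_\Omega\le s/2 \tag{6}$$

*satisfies $\nu(M)\ge c_0s$.*

*Proof.* Condition on $\Omega$ and put $m=\lfloor s/2500\rfloor$. Realize $E$ as the entrywise minimum of independent matrices $E^{(1)},\dots,E^{(m)}$, each with i.i.d. exponential entries of mean $m$. Say that $M$ *passes test $k$* if

$$\sum_{a\in\Omega}\Big[\big(M_a/E^{(k)}_a\big)^3-\big(M_a/E_a^{(k)}\big)^2\Big]>0.$$

By Lemma 1 with $x=(M_a/m)_{a\in\Omega}$, a fixed $M$ satisfying (6) passes each test with probability at least $1/100$.

Write $M$ as a product of two factors with inner dimension $r$. Each test is then a polynomial inequality of degree at most 6 in $rd$ variables. Let $\mathcal A$ be the event that every $M$ satisfying (6) passes at least $m/200$ tests. By (T1) and (T2), for large $C_0$,

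$$\mathbb P(\mathcal A^c)\le8\Big(\frac{24em}{rd}\Big)^{rd}e^{-m/(32\cdot200^2)}\le8e^{-cm}.$$

Let $Q(M)$ count the pairs $(a,k)$ with $a\in\Omega$ and $E_a^{(k)}<M_a$. Each passed test supplies such a pair. Hence, on $\mathcal A$, we have $Q(M)\ge m/200$ for all $M$ satisfying (6).

Now condition on $E$. At each entry, one copy equals $E_a$, and the other $m-1$ exceed it by independent exponentials of mean $m$. For any fixed $M$,

$$\mathbb E[Q(M)\mid E]=\sum_{a\in\Omega:\,M_a>E_a}\Big[1+(m-1)\big(1-e^{-(M_a-E_a)/m}\big)\Big]\le\nu(M).$$

Call a value of $E$ bad if some $M$ satisfying (6) has $\nu(M)<m/400$. Given a bad value, fix such an $M$. Markov's inequality shows that $\mathcal A$ fails with conditional probability at least $1/2$. Therefore $E$ is bad with probability at most $16e^{-cm}$. $\square$

Reciprocals of exponentials are used for $\ell_1$ subspace embeddings in [19], and Warren's bound is applied to low-rank matrices in [20]. Here each sample point is a whole matrix $E^{(k)}$, and each test succeeds with constant probability. This avoids the logarithm that arises when single entries are the sample points.

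### 3.2. The NMF Estimator

**Theorem 3** *Assume*

1. *The outliers satisfy (1) with $p=1$.*
2. *The weight $\lambda\ge0$ is fixed.*

*Then, with probability at least $1-Ce^{-cKd}$, every $X$ of rank at most $K$ with $J_\lambda(X)\le J_\lambda(L)$ satisfies*

$$\operatorname{err}(X)\le C\Big(\frac{\sigma K}{n}+\sqrt{\sigma\lambda}+\lambda\Big).$$

*In particular, if $L$ has nonnegative rank at most $K$, this holds for every global minimizer $X=WH$ of (2).*

For small $\lambda$, the error summed over all $FN$ entries is thus $O(\sigma)$ times the number of parameters.

*Proof.* By scaling, take $\sigma=1$. Put

$$\varepsilon=c_0/4,\qquad s=C_1\big(Kd+FN(\sqrt\lambda+\lambda)\big),\qquad t=\varepsilon s/(FN),$$

where $C_1$ is a large absolute constant. With the stated probability, Lemma 2 holds for $r=2K$ and, by Chernoff's bound, at most $2\varepsilon s$ entries have $E_a\le t$.

Suppose that $\|X-L\|_1\ge s$, and let $\Delta$ be the positive multiple of $X-L$ with $\|\Delta\|_1=s$. By convexity, $J_\lambda(L+\Delta)\le J_\lambda(L)$. Put $Y=(\Delta-E)_+$. Since $0\le R\le E$, formula (3) gives, for $\lambda>0$,

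$$\|Y\|_F^2\le\|(\Delta-R+\lambda)_+\|_F^2\le2\lambda\Sigma(\Delta)+\lambda^2FN.$$

As $\lambda FN\le s$, we obtain $\Sigma(\Delta)\ge-s/2$ and $\|Y\|_F^2\le3\lambda s$. Both conclusions also hold for $\lambda=0$, where $\Sigma(\Delta)\ge0$ and $Y=0$.

It follows that $\|\Delta_+\|_1\ge s/4$, so $M=\Delta/2$ satisfies (6). Wherever $M_a>E_a$, we have $Y_a=2M_a-E_a\ge\max(E_a,M_a-E_a)$. Separating the entries with $E_a\le t$ gives

$$\nu(M)\le2\varepsilon s+\frac{\|Y\|_F^2}{t^2}+\sqrt{FN}\,\|Y\|_F\le\Big(2\varepsilon+\frac3{(\varepsilon C_1)^2}+\sqrt{\frac3{C_1}}\Big)s.$$

For large $C_1$ this is less than $c_0s$, contradicting Lemma 2. Hence $\|X-L\|_1<s$. The claim follows because $d/(FN)\le2/n$. $\square$

### 3.3. The Convex Estimator

Two difficulties arise for (4). Outliers outside $\Omega$ are unbounded, and the solution need not have low rank. The next two lemmas address them in turn. Define

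$$Y^\perp=(I-U_1U_1^\top)Y(I-U_2U_2^\top),\qquad\mathcal PY=Y-Y^\perp,\qquad\mathcal N(Y)=\|Y\|_1+\gamma\|Y^\perp\|_*.$$

**Lemma 4** *For each $\varepsilon>0$ there is a $C_\varepsilon$ with the following property. Assume (5), and either $p=1$ or $p\ge C_\varepsilon\kappa\log d/n$. With probability at least $1-d^{-10}$, all matrices $Y$ satisfy*

$$\big|\,p^{-1}\|Y_\pm\|_\Omega-\|Y_\pm\|_1\big|\le\varepsilon\,\mathcal N(Y).$$

*Proof.* The case $p=1$ is trivial. Replacing $Y$ by $-Y$, it suffices to treat $Y_+$.

Put $\theta=2\kappa/n$ and $\beta=\theta\log d/p$. By (5), the rows of $U_1$ and $U_2$ have squared norms at most $\kappa/F$ and $\kappa/N$. Each matrix unit $\mathbf e_a$ therefore has $\|\mathcal P\mathbf e_a\|_F^2\le\theta$. As $\mathcal P$ is an orthogonal projection, also $\|\mathcal P\mathbf e_a\|_\infty\le\theta$. Note that $1/\gamma\le\theta$ and $\max(F,N)/\gamma^2=2\theta$.

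Let $\Phi$ be the supremum of the deviation over $\mathcal N(Y)\le1$. Let $Z_a=\xi_a\mathbf 1\{a\in\Omega\}/p$, with independent random signs $\xi_a$. We have $\langle Z,Y\rangle=\langle\mathcal PZ,Y\rangle+\langle Z,Y^\perp\rangle$, so symmetrization and contraction give

$$\mathbb E\Phi\le4\,\mathbb E\|\mathcal PZ\|_\infty+4\,\mathbb E\|Z\|/\gamma.$$

Each entry of $\mathcal PZ$ is a sum of independent centered terms bounded by $\theta/p$, with total variance at most $\theta/p$. Bernstein's inequality gives $\mathbb E\|\mathcal PZ\|_\infty\le C(\sqrt\beta+\beta)$. Its matrix version gives

$$\mathbb E\|Z\|\le C\Big(\sqrt{\max(F,N)\log d/p}+\log d/p\Big)\le C\gamma(\sqrt\beta+\beta).$$

Finally, $\mathcal N(Y)\le1$ implies $\|Y\|_\infty\le\theta\|Y\|_1+\|Y^\perp\|_*\le\theta$, and hence $\|Y\|_F^2\le\theta$. Thus (T3) applies with $v=\theta/p$ and $x=10\log d$. It yields $\Phi\le C(\sqrt\beta+\beta)$, which is at most $\varepsilon$ for large $C_\varepsilon$. $\square$

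**Lemma 5** *Let $\Gamma$ contain each index independently with probability at most $q$, where $qd\ge2$. Then*

$$\mathbb E\sup_{\|Y\|_F\le\alpha,\ \|Y\|_*\le b}\#\{a\in\Gamma:|Y_a|>1\}\le C\big(q\alpha^2+b\sqrt{qd}+1/q\big).$$

*Proof.* The count never exceeds $\alpha^2$, so we may assume $q\le1$. Enlarging $\Gamma$, we may assume that each probability equals $q$. Let $\phi(x)=\min(1,x^2)$. By symmetrization, the left side is at most

$$q\alpha^2+2\,\mathbb E\sup_Y\sum_{a\in\Gamma}\xi_a\phi(Y_a). \tag{7}$$

Put $k=qd$. Call a row or column *heavy* if it contains more than $2k$ elements of $\Gamma$. Let $\Gamma'$ consist of the elements of $\Gamma$ in no heavy row or column.

For $x\ge2k$, a given row or column has at least $x$ elements with probability at most $e^{-(x-k)/3}$. Hence $\mathbb E|\Gamma\setminus\Gamma'|\le Cdke^{-k/3}\le C/q$. The number of heavy rows is binomial with mean at most $de^{-k/3}\le2d/k$. By Chebyshev's inequality, it exceeds $10d/k$ with probability at most $C/d$. The same holds for columns.

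Let $Z'_a=\xi_a\mathbf 1\{a\in\Gamma'\}$. The elements of $\Gamma$ with sign $+1$, and those with sign $-1$, form two random bipartite graphs with the same expectation. Apply (T4) to each with $\delta=k/2$, deleting the edges in heavy rows and columns. Subtracting gives $\|Z'\|\le C\sqrt k$ with probability at least $1-C/d$. Since $\|Z'\|\le2k$ always, $\mathbb E\|Z'\|\le C\sqrt k$.

The function $\phi$ is 2-Lipschitz. By contraction, conditionally on $\Gamma$, the expectation in (7) is at most $\mathbb E|\Gamma\setminus\Gamma'|+2b\,\mathbb E\|Z'\|$. $\square$

**Theorem 6** *Assume*

1. *The outliers satisfy (1), and $L$ satisfies (5).*
2. *Either $p=1$ or $p\ge C\mu K\log d/n$, for a sufficiently large absolute constant $C$.*

*Then, with probability at least $1-Cd^{-10}$, every feasible point $X$ of (4) whose cost is within $\sigma$ of the minimum satisfies*

$$\operatorname{err}(X)\le C\,\frac{\sigma\mu K}{pn}.$$

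*Proof.* Take $\sigma=1$. We will choose a small absolute constant $\varepsilon\le1/220$, and then a large $C_1\ge\varepsilon^{-3}$. The constants $c,C$ in Steps 1–3 depend on neither. Put

$$s=C_1\kappa d,\qquad S=\frac sp,\qquad b=\frac{2S}\gamma,\qquad\alpha=\frac{\varepsilon S}{\sqrt{FN}},\qquad r=\Big\lceil\frac{16\kappa}{\varepsilon^2}\Big\rceil.$$

We work on the event of Lemma 4. Suppose that $\|X-L\|_1\ge S$, and let $\Delta$ be the positive multiple of $X-L$ with $\|\Delta\|_1=S$.

*Step 1: optimality.* The matrix $L$ is feasible. By convexity, $L+\Delta$ is feasible and its cost exceeds that of $L$ by at most $1\le\varepsilon S$. We combine the subgradient inequality

$$\|L+\Delta\|_*\ge\|L\|_*+\langle U_1U_2^\top,\Delta\rangle+\|\Delta^\perp\|_*$$

with $\gamma\|U_1U_2^\top\|_\infty\le1/2$. This gives $\gamma\|\Delta^\perp\|_*\le\Sigma(\Delta)+(\frac12+\varepsilon)S$, and therefore

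$$\|\Delta_+\|_1\ge(\tfrac14-\varepsilon)S,\qquad\|\Delta_-\|_1\le(\tfrac34+\varepsilon)S,\qquad\|\Delta^\perp\|_*\le b.$$

*Step 2: reduction to low rank.* Obtain $G$ from $\Delta^\perp$ by deleting its $r$ leading singular components. Then $G^\perp=G$, $\|G\|_*\le b$ and $\|G\|_F\le b/\sqrt r\le\alpha$. In particular, $\|G\|_1\le\varepsilon S$. Both $\mathcal N(\Delta)$ and $\mathcal N(G)$ are at most $3S$, so Lemma 4 gives

$$\|\Delta_+\|_\Omega\ge(\tfrac14-4\varepsilon)s,\qquad\|\Delta_-\|_\Omega\le(\tfrac34+4\varepsilon)s,\qquad\|G\|_\Omega\le7\varepsilon s.$$

Consequently $M=(\Delta-G)/2$ satisfies (6), with rank bound $2K+r$.

On $\Omega$ we have $\Delta_a\le R_a\le E_a$. If also $M_a>E_a$, then

$$-G_a=2M_a-\Delta_a\ge2M_a-E_a>\max(E_a,M_a-E_a).$$

It follows that

$$\nu(M)\le\Psi+7\varepsilon s,\qquad\text{where}\quad\Psi=\sup_{\|Y\|_F\le\alpha,\ \|Y\|_*\le b}\#\{a\in\Omega:|Y_a|>E_a\}. \tag{8}$$

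*Step 3: bounding $\Psi$.* For $j\ge0$, put $t_j=2^j\varepsilon S/(FN)$ and $q_j=pt_j$. Then $q_0d\ge4\varepsilon C_1\ge2$. The expected number of $a\in\Omega$ with $E_a\le t_0$ is at most $\varepsilon s$.

The set $\{a\in\Omega:t_j<E_a\le2t_j\}$ contains each index independently with probability at most $q_j$. Its elements count toward $\Psi$ only if $|Y_a|/t_j>1$. By Lemma 5, their expected contribution is at most

$$C\Big(\frac{q_j\alpha^2}{t_j^2}+\frac{b\sqrt{q_jd}}{t_j}+\frac1{q_j}\Big)\le C\Big(2^{-j}\varepsilon s+\frac{2^{-j/2}s}{\sqrt{\varepsilon C_1}}+\frac{2^{-j}s}{C_1}\Big).$$

Summing over $j$ gives $\mathbb E\Psi\le C\varepsilon s$. By (T3), $\Psi\le C\varepsilon s$ except with probability $e^{-c\varepsilon s}$. Then (8) gives $\nu(M)\le C\varepsilon s$.

*Step 4: conclusion.* Choose $\varepsilon$ so that this last bound is less than $c_0s$. Then choose $C_1$ so that $s\ge C_0(2K+r)d$. We have contradicted Lemma 2 outside events of total probability at most $Cd^{-10}$. Hence $\operatorname{err}(X)<S/(FN)\le2C_1\kappa/(pn)$. $\square$

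The splitting by singular values in Step 2 follows [21]. Truncation has been used to remove logarithms from nuclear-norm generalization bounds in [22]. Unlike [2–4], the proof constructs no dual certificate.

## 4. OPTIMALITY

### 4.1. Comparison to Other Estimators

The next theorem shows that Theorem 3 is optimal for small $\lambda$, and that Theorem 6 is optimal for bounded $\mu$. It also shows that the fast rate is due to the sign of the outliers. The proof is a hypercube argument in the manner of Assouad.

**Theorem 7** *Let $\mathcal L$ be the set of matrices of nonnegative rank at most $K$ that satisfy (5) with $\mu=5$. For every estimator $\hat X$, each of the following holds for some $L\in\mathcal L$, with probability at least $1-e^{-Kd/256}$.*

*(a) For suitable outliers satisfying (1), $\operatorname{err}(\hat X)\ge\sigma K/(256\,pn)$.*

*(b) For $R_a=\pm\sigma E_a$ with independent uniform signs, $\operatorname{err}(\hat X)\ge\frac\sigma{64}\sqrt{K/n}$.*

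*Proof.* By transposition, assume $F\le N$. Let $k=4^j\in(K/4,K]$, $f=\lfloor F/k\rfloor$ and $g=\lfloor N/k\rfloor$. Let $W\in\{0,1\}^{F\times k}$ and $B\in\{0,1\}^{N\times k}$ have disjoint column supports, of sizes $f$ and $g$ respectively.

The matrix $O=(\frac12\mathbf 1\mathbf 1^\top-I_4)^{\otimes j}$ is orthogonal, fixes $\mathbf 1$, and has entries $\pm k^{-1/2}$. For $\tau,\delta>0$ and $\Theta\in\{0,1\}^{k\times N}$, put

$$L_\Theta=W\big(\tau(O+\mathbf 1\mathbf 1^\top)B^\top+\delta\Theta\big).$$

Both factors are nonnegative. Since $O+\mathbf 1\mathbf 1^\top=O(I+\mathbf 1\mathbf 1^\top)$, the matrix $L_0$ has $U_1U_2^\top=WOB^\top/\sqrt{fg}$ and satisfies (5) with $\mu=4$. The map $L\mapsto U_1U_2^\top$ is continuous on matrices of rank $k$. Hence, given $\delta$, all $L_\Theta$ lie in $\mathcal L$ once $\tau$ is large.

Each bit of $\Theta$ shifts its own block of $f$ entries by $\delta$. We choose $\delta$ so that the two possible laws of an observed block are at total variation distance at most $1/2$.

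- For (a), let $R=\sigma E$ on $\Omega$. Outside $\Omega$, set $V_a$ to a constant exceeding all entries of all $L_\Theta$. The distance is at most $fp\delta/\sigma$, so take $\delta=\sigma/(2pf)$.
- For (b), the Kullback–Leibler divergence is at most $f\delta^2/(2\sigma^2)$. By Pinsker's inequality, we may take $\delta=\sigma/\sqrt f$.

Thus each block can be drawn, with probability $1/2$, from a law that does not depend on its bit. Take $\Theta$ uniform. Given $V$ and the set of blocks drawn in this way, the bits of those blocks are independent and uniform.

Whatever $\hat X$ is, one of the two values of a bit gives $\ell_1$ error at least $f\delta/2$ on its block. The number of blocks with such an error therefore dominates a Binomial$(kN,1/4)$ variable. It is at least $kN/8$ except with probability $e^{-kN/32}\le e^{-Kd/256}$. In that case $\operatorname{err}(\hat X)\ge kf\delta/(16F)\ge\delta/32$. Some fixed $\Theta$ attains this probability, and $f\le4n/K$ gives both bounds. $\square$

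### 4.2. The Regularization Weight and an Exact Constant

**Theorem 8** *Assume that $L$ is the all-ones matrix and $R=\sigma E$. Let $\hat X=WH$ be any global minimizer of (2).*

*(a) If $0<\lambda\le\sigma/2$, then $\operatorname{err}(\hat X)\ge\sqrt{\sigma\lambda}/9$ with probability at least $1-\exp(-cFN\sqrt{\lambda/\sigma})$.*

*(b) If $\lambda=0$, $K=1$, $\sigma$ is fixed and $F=N=n\to\infty$, then $\Sigma(\hat X-L)/n\to\sigma\pi^2/6$ in probability.*

By part (a) and Theorem 3, a weight $\lambda\le\sigma/2$ attains the optimal rate exactly when $\lambda=O(\sigma K^2/n^2)$. Part (b) says that the mean signed error is asymptotic to $\sigma\pi^2/(6n)$.

*Proof.* (a) Put $z=\sqrt{2\sigma\lambda}$ and $\delta=z-\lambda\ge z/2$. From $-\Sigma(\hat X)\le J_\lambda(\hat X)\le J_\lambda((1+\delta)L)$ we get

$$\Sigma(\hat X-L)\ge FN\delta-\frac1{2\lambda}\sum_a(z-\sigma E_a)_+^2 .$$

The terms $(z-\sigma E_a)_+^2/(2\lambda)$ are independent, lie in $[0,\sigma]$, and have mean at most $z^3/(6\sigma\lambda)=z/3$. By Chernoff's bound, their sum is at most $5zFN/12$ with the stated probability. Hence $\operatorname{err}(\hat X)\ge z/12\ge\sqrt{\sigma\lambda}/9$.

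(b) Let $\varphi$ be a permutation minimizing $\sum_iR_{i\varphi(i)}$, and let $A_n$ be the minimum. Aldous [23, 24] proved that $A_n\to\sigma\pi^2/6$ in probability.

Fix $\eta\in(0,1/2)$, and call an entry *small* if $R_a\le\eta$. By Chernoff's bound and a union bound, there is $c_\eta>0$ such that the following holds with probability tending to one. Every row and column has at least $c_\eta n$ small entries, and every submatrix with both sides at least $c_\eta n$ contains a small entry. We work on this event and that of Theorem 3. Implied constants below depend only on $\sigma$.

*Upper bound.* Write $\hat X_{ij}=(1+x_i)(1+y_j)$ with nonnegative factors, normalized so that $\sum_jy_j=0$. Theorem 3 gives $\|\hat X-L\|_1=O(n)$. Taking row sums shows $\|x\|_1=O(1)$, and taking column sums then shows $\|y\|_1=O(1)$.

Only $O(1/\eta)$ of the $y_j$ are below $-\eta$, so each row has a small entry with $y_j\ge-\eta$. The constraint $\hat X\le V$ at that entry gives $x_i\le4\eta$. Likewise $y_j\le4\eta$ for all $j$.

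Summing the constraints along $\varphi$ gives $\sum_ix_i+\sum_ix_iy_{\varphi(i)}\le A_n$. Each negative product has a positive factor of size at most $4\eta$. Therefore

$$\Sigma(\hat X-L)/n=\sum_ix_i\le A_n+4\eta(\|x\|_1+\|y\|_1)=A_n+O(\eta).$$

*Lower bound.* By linear programming duality, there are vectors $x',y'$ with $x'_i+y'_j\le R_{ij}$ for all $i,j$, and with equality along $\varphi$.

Given $i,j$, choose $i',j'$ so that the entries $(i,j')$, $(i',j)$ and $(\varphi^{-1}(j'),\varphi(i'))$ are all small. Our event guarantees such a choice. Add these three constraints and discard the two matched pairs, whose sums are nonnegative. This gives $x'_i+y'_j\le3\eta$.

Since $\log(1+u)\ge u/(1+3\eta)$ on $[0,3\eta]$, the positive rank-one matrix

$$X_{ij}=\exp\big((x'_i+y'_j)/(1+3\eta)\big)$$

satisfies $X\le V$. Using $e^u\ge1+u$, we obtain $\Sigma(\hat X-L)\ge\Sigma(X-L)\ge nA_n/(1+3\eta)$. Letting $\eta\to0$ completes the proof. $\square$

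### 4.3. Discussions

The optimal rate depends only on the smaller dimension, so it can be attained on a stream. One solves (4) on successive blocks of $F$ samples and then discards each block. The storage is independent of $N$. Under the assumptions of Theorem 6 for a block, that block is reconstructed with error $O(\sigma\mu K/(pF))$. By Theorem 7, for bounded $\mu$, no batch method that stores all $N\ge F$ samples has a better worst-case rate.

The results have three limitations. First, they concern the product $WH$ and the mean absolute error. Identifying $W$ itself requires further assumptions. Second, Theorem 3 applies to factorizations whose cost is at most that of $L$, and we do not claim that the multiplicative updates of [1] find one. Third, our polynomial-time guarantee carries the factor $\mu$. Whether an efficient algorithm attains $O(\sigma K/n)$ for every rank-$K$ matrix remains open.
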